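# On a Sharp Worst-Case Threshold for the Fixed-Point Residual of the Iterative Linear Exponential Quadratic Gaussian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed points of the iterative linear exponential quadratic Gaussian algorithm are the zeros of a truncated gradient. For bounded smooth dynamics, convex quadratic costs and a subcritical risk parameter, we find an explicit worst-case threshold $\delta_\star$ for this residual. The regularized algorithm reaches $(1+\eta)\delta_\star$ in a number of iterations independent of the dimension. Reaching $(1-\eta)\delta_\star$ requires $e^{\Omega(n)}$ queries from any randomized algorithm, on problems with $n$ control variables, $n$-dimensional states, and smoothness constants polynomial in $1/\eta$ and independent of $n$. For large enough smoothness constants, we also show that the known additive error in the stationarity guarantee for the surrogate cost is optimal, up to a factor approaching two, among all algorithms with a finite query budget.

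## Introduction

The iterative linear exponential quadratic Gaussian (ILEQG) algorithm treats a nonlinear risk-sensitive control problem by solving a sequence of linearized ones. Roulet et al. (2019a) showed that its step is a preconditioned move along a field $F$, a truncation of the gradient of a surrogate cost $\hat f$. Under a sufficient decrease condition, their proof drives $\|F\|$ to zero at rate $K^{-1/2}$ in $K$ iterations. It follows that $\|\nabla\hat f\|$ reaches $\delta+O(K^{-1/2})$, where $\delta$ bounds the truncation error.

We ask how far each conclusion can be taken: (i) how small can an efficient algorithm make the residual $\|F\|$? (ii) can the term $\delta$ be reduced?

Theorem 2.3, our main result, answers the first question. In the notation of Section 1, the threshold is
$$
\delta_\star=\frac{q(q-1)}2\,L_h\ell M,\qquad q=(1-\theta\sigma^2L_h\ell^2)^{-1/2}.
$$
Below any fixed fraction of $\delta_\star$, every randomized algorithm needs exponentially many queries in the number $n$ of control variables. The hard problems have $n$-dimensional states and smoothness constants that depend on the fraction but not on $n$. Above $\delta_\star$, regularized ILEQG succeeds with a constant step-size and no sufficient decrease condition (Theorem 2.2). It therefore attains the best residual that a subexponential method can guarantee independently of the smoothness constants.

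Theorem 2.4 answers the second question when the smoothness constants are large enough. The whole of $\delta$ is nearly attained at a fixed point of ILEQG, and no algorithm with a finite query budget can guarantee much less than $\delta/2$.

**Related work.** The linear theory is due to Jacobson (1973) and Whittle (1981). Iterative versions include those of Farshidian and Buchli (2015) and Hammoud et al. (2021). The closest work is Roulet et al. (2019a), and we know of no published oracle lower bound for their setting. Without noise, iterative linearization reaches arbitrarily small gradients (Roulet et al., 2019b), and converges globally under surjectivity conditions (Roulet et al., 2022). Zero-order robust control makes a similar truncation and has local guarantees for small uncertainty; see Frey et al. (2023).

Exponential query bounds for Brouwer fixed points go back to Hirsch et al. (1989). They were extended to randomized algorithms by Babichenko (2013), to constant Euclidean accuracy by Rubinstein (2016), and to smooth maps by Bernasconi et al. (2026). Anagnostides et al. (2026) transfer such bounds to retraining in performative prediction, with a transition at the contraction threshold. Our Lemma 3.2 is a variant of these results with dimension-free bounds on all derivatives. Its proof uses their hidden path, the shift along a path of Lin and Sternfeld (1985), and a random chain argument as in Carmon et al. (2017). What is new here is the value $\delta_\star$ and an embedding into ILEQG that loses no constant factor.

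The proof of Theorem 2.2 starts from a standard identity for biased gradients (Ajalloeian and Stich, 2020). Theorem 2.4(ii) borrows from nonsmooth optimization the idea of hiding stationary points in a tiny region (Zhang et al., 2020; Kornowski and Shamir, 2021).

The appendices contain the notation and the proofs.

## 1 Risk-sensitive control with oracle access

**Problem formulation.** States $x_t\in\mathbb R^d$ follow
$$
x_0=\hat x_0,\qquad x_{t+1}=\phi_t(x_t,u_t+w_t),\qquad t=0,\dots,\tau-1,
$$
with controls $u_t\in\mathbb R^p$ and independent noises $w_t\sim\mathcal N(0,\sigma^2I)$. Set $n=\tau p$. For a command $u\in\mathbb R^n$, let $\tilde x(u)\in\mathbb R^{\tau d}$ be the noiseless trajectory and $X=D\tilde x(u)^\top$. The costs $h$ on the trajectory and $g$ on the command are sums of stage costs. For a risk parameter $\theta>0$, the surrogate cost is
$$
\hat f(u)=g(u)+\frac1\theta\log\mathbb E_w\exp\big[\theta h(\tilde x(u)+X^\top w)\big].
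$$
We use Assumption 2.4 of Roulet et al. (2019a), with the positive definite control cost required by their implementation of ILEQG.

**Assumption 1.1.**

1. The dynamics are twice differentiable and bounded, with bounded first and second derivatives. For all $u$,
$$
\|D\tilde x(u)\|\le\ell,\qquad\|D^2\tilde x(u)\|\le L,\qquad\operatorname{dist}(\tilde x(u),\arg\min h)\le M.
$$
2. The costs $h$ and $g$ are quadratic, with Hessians $0\preceq H\preceq L_hI$ and $0\prec G\preceq L_gI$.
3. $\kappa:=\theta\sigma^2L_h\ell^2<1$.

We write $q=(1-\kappa)^{-1/2}$, which is the ratio $\tilde\sigma/\sigma$ of that paper.

**The iteration and its residual.** Define
$$
\varphi=h\circ\tilde x,\qquad N=XHX^\top,\qquad P=(I-\theta\sigma^2N)^{-1},\qquad F=\nabla g+P\nabla\varphi .
$$
By Proposition 2.3 of Roulet et al. (2019a), the regularized algorithm (RegILEQG) with step-size $\gamma$ is
$$
u^{(k+1)}=u^{(k)}-(\gamma^{-1}I+G+NP)^{-1}F(u^{(k)}),\tag{1}
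$$
with matrices evaluated at $u^{(k)}$. The ILEQG direction is the case $\gamma=\infty$. Both methods have the zeros of $F$ as fixed points, and we call $\|F\|$ the *residual*. The truncation error $E=\nabla\hat f-F$ satisfies
$$
\|E(u)\|\le\delta:=q^2(q^2-1)\frac{L_hLM^2}{\ell}+nq^2\sigma^2L_hL\ell .\tag{2}
$$
This is the constant $\delta$ of their Theorem 2.5, with its first two terms combined.

**Oracle model.** An algorithm knows the costs, the initial state and all constants. A query $(t,x,v)$ returns the value and all existing derivatives of $\phi_t$ at $(x,v)$. Queries may be adaptive and randomized, and computation is free. One iteration of (1), or one noisy simulation, takes $\tau$ queries.

## 2 Accuracy of iterative linearized risk-sensitive control

### 2.1 Convergence to the threshold

The field $F$ is close to the gradient of a reweighted *noiseless* cost. Set
$$
\alpha=\frac{q(q+1)}2,\qquad\beta=\frac{q(q-1)}2,\qquad f_\star=g+\alpha\varphi,\qquad\delta_\star=\beta L_h\ell M.
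$$

**Proposition 2.1.** *Under Assumption 1.1, $\|F(u)-\nabla f_\star(u)\|\le\delta_\star$ for all $u$.*

Unlike $\delta$, the constant $\delta_\star$ involves neither $n$ nor $L$, and $\delta/\delta_\star\ge2q(q+1)LM/\ell^2$. For the resulting guarantee, let
$$
B=L_g+3q^4L_h(\ell^2+LM),\qquad\Delta_\star=f_\star(u^{(0)})-\inf f_\star,\qquad\hat\Delta=\hat f(u^{(0)})-\inf\hat f.
$$

**Theorem 2.2.** *Under Assumption 1.1, run $K$ iterations of (1) with $\gamma\le1/(8B)$. Draw $k$ uniformly from $\{0,\dots,K-1\}$, and $\hat u$ uniformly on the segment $[u^{(k)},u^{(k+1)}]$. Then*
$$
\mathbb E\|F(\hat u)\|^2\le(1+8B^2\gamma^2)\Big(\delta_\star^2+\frac{2\Delta_\star}{\gamma K}\Big),\qquad
\mathbb E\|\nabla\hat f(\hat u)\|^2\le(1+8B^2\gamma^2)\Big(\delta^2+\frac{2\hat\Delta}{\gamma K}\Big).
$$

For $\eta\in(0,1)$, the choice
$$
\gamma=\frac{\sqrt\eta}{8B},\qquad K\ge\frac{32B\Delta_\star}{\eta^{3/2}\delta_\star^2}
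$$
gives $\mathbb E\|F(\hat u)\|^2\le(1+\eta)\delta_\star^2$. By Markov's inequality, the best of $j$ independent draws has residual at most $(1+\eta)\delta_\star$, except with probability $(1+\eta)^{-j}$. If $u^{(0)}$ minimizes $g$, then $\Delta_\star\le\alpha L_hM^2/2$, so the number of iterations does not depend on $n$.

### 2.2 Lower bounds

**Residual.** The level $\delta_\star$ cannot be lowered at subexponential cost.

**Theorem 2.3.** *There is a universal constant $C$ with the following property. Let $\eta\in(0,1)$, let $\theta,\sigma,\ell,M,L_h>0$ satisfy $\kappa<1$, and let*
$$
L\ge C\,(q^2/\eta)^4\,\ell^2/M,\qquad L_g\ge C\,(q^2/\eta)^5\,L_h\ell^2 .
$$
*Let $n=\tau p\ge2$ and $d=n$. For every randomized algorithm making at most $K$ queries, there is a problem satisfying Assumption 1.1 with these constants on which its output $\hat u$ obeys*
$$
\mathbb P\big(\|F(\hat u)\|<(1-\eta)\delta_\star\big)\le50(K+1)^2e^{-(n-1)/200}.
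$$
*The dynamics are $C^\infty$, and each derivative of $\tilde x$ is bounded independently of $n$ and $K$.*

The theorem covers scalar controls with a long horizon as well as many controls with a short one. For $\kappa\le1/2$, the requirements on $L$ and $L_g$ are uniform in $\theta$. The barrier is thus present for arbitrarily small $\theta>0$, whereas at $\theta=0$ the field $F$ is a gradient and $\delta_\star=0$.

On the same problems, gradient descent on $\hat f$ reaches $\|\nabla\hat f\|\le\epsilon$ in $O(n^2/\epsilon^2)$ iterations, the other parameters being fixed (Appendix C.3). Approximate fixed points of ILEQG can therefore be exponentially harder to find than approximate stationary points of its surrogate.

**The sufficient decrease condition.** Theorem 2.5 of Roulet et al. (2019a) is conditional, and is consistent with Theorem 2.3. Their Appendix D also asserts that a small constant step-size always meets the condition. That argument bounds terms of order $\|v\|$ by multiples of $\|v\|^2$, which fails for small steps $v$. Indeed, their model has gradient $F(u)$ at $u$, so its error is of first order wherever $E(u)\neq0$. We do not use that assertion. Theorem 2.2 recovers the level $\delta$ without it, while Theorem 2.3 excludes any unconditional bound that drives $\|F\|$ to zero at polynomial cost.

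**Surrogate gradient.** Assumption 1.1 does not control third derivatives. This makes $\delta$ an obstacle for every method.

**Theorem 2.4.** *There is a universal constant $C$ with the following property. Let $\eta\in(0,1)$ and $d=n=\tau p$. Let $\theta,\sigma,\ell,L,M,L_h>0$ satisfy $\kappa<1$ and $LM\ge C\ell^2/\eta$. For some $L_g$ depending only on these data, the following hold among the problems satisfying Assumption 1.1 with these constants.*

*(i) On some problem, $F$ has a unique zero $u^*$, and $\|\nabla\hat f(u^*)\|\ge(1-\eta)\delta$.*

*(ii) For every $K$ and every randomized algorithm making at most $K$ queries, there is a problem on which $\|\nabla\hat f(\hat u)\|\ge(1-\eta)\delta/2$ with probability at least $1-\eta$. If $n=1$, the factor $1/2$ can be dropped.*

## 3 Hard control problems

Theorem 2.3 rests on two lemmas. We normalize $\ell=M=L_h=1$ and let $e$ be the last coordinate vector of $\mathbb R^n$.

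**Extremal Jacobians.** The bound of Proposition 2.1 is attained in every direction orthogonal to $e$, with $\nabla\varphi$ held fixed. Set $a=\sqrt{q/(q+1)}$ and $b=1-a^2$. For $w\in\mathbb R^{n-1}$, let
$$
J_w=\begin{pmatrix}aI&bw\\0&a\end{pmatrix}.
$$

**Lemma 3.1.** *If $\|w\|\le1$, then $\|J_w\|\le1$ and $J_w^\top e=ae$. If $\|w\|=1$, then*
$$
(I-\kappa J_w^\top J_w)^{-1}ae=(\beta w;\ \alpha a).
$$

**A field with hidden zeros.** We let $w$ vary with the command according to a field that has unit norm except in a region that is hard to find.

**Lemma 3.2.** *Let $\mathcal W_m$ be the set of $C^\infty$ maps $W:\mathbb R^m\to\mathbb R^m$ such that $\|W\|\le1$, $W(y)=y/\|y\|$ for $\|y\|\ge2$, and $\|D^kW\|\le C_k$ for all $k\ge1$. For suitable universal constants $C_k$, the following holds. For every randomized algorithm that makes at most $K$ queries to $W$ and all its derivatives and outputs $\hat y$, some $W\in\mathcal W_m$ satisfies*
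$$
\mathbb P(\|W(\hat y)\|<1)\le50(K+1)^2e^{-m/200}.
$$

The hard problem has final state close to $e$ and Jacobian close to $J_W$ in a small box. There, the noiseless cost does not depend on $W$, while $F$ contains the term $\beta W$. The control cost keeps $F$ large outside the box.

## 4 Conclusion

Under Assumption 1.1, we found that (i) RegILEQG follows the gradient of a reweighted noiseless cost up to an error $\delta_\star$, (ii) $\delta_\star$ is the smallest residual that subexponential algorithms can guarantee independently of $L$ and $L_g$, and (iii) for large $L$ and $L_g$, the surrogate error $\delta$ is optimal up to a factor approaching two. We have not determined the thresholds for prescribed small values of $L$ and $L_g$, or for a fixed state dimension.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
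- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
- Y. Babichenko. Query complexity of approximate Nash equilibria. arXiv:1306.6686, 2013.
- M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606, 2017.
- F. Farshidian and J. Buchli. Risk sensitive, nonlinear optimal control: Iterative linear exponential-quadratic optimal control with Gaussian noise. arXiv:1512.07173, 2015.
- J. Frey, Y. Gao, F. Messerer, A. Lahr, M. Zeilinger, and M. Diehl. Efficient zero-order robust optimization for real-time model predictive control with acados. arXiv:2311.04557, 2023.
- B. Hammoud, A. Jordana, and L. Righetti. iRiSC: Iterative risk sensitive control for nonlinear systems with imperfect observations. arXiv:2110.06700, 2021.
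- M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4):379–416, 1989.
- D. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Transactions on Automatic Control*, 18(2):124–131, 1973.
- G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.
- P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the American Mathematical Society*, 93(4):633–639, 1985.
- V. Roulet, M. Fazel, S. Srinivasa, and Z. Harchaoui. On the convergence of the iterative linear exponential quadratic Gaussian algorithm to stationary points. arXiv:1910.08221, 2019a.
- V. Roulet, S. Srinivasa, D. Drusvyatskiy, and Z. Harchaoui. Iterative linearized control: Stable algorithms and complexity guarantees. *ICML*, 2019b.
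- V. Roulet, S. Srinivasa, M. Fazel, and Z. Harchaoui. On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control. arXiv:2204.02322, 2022.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. arXiv:1606.04550, 2016.
- P. Whittle. Risk-sensitive linear/quadratic/Gaussian control. *Advances in Applied Probability*, 13(4):764–777, 1981.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## A Notations and reductions

### A.1 Norms and cut-offs

Vector norms are Euclidean, and matrices and tensors carry the induced operator norms. By polarization, a symmetric bilinear map $\mathcal A$ has norm $\sup_{\|v\|=1}\|\mathcal A[v,v]\|$. The letters $C,C_k$ denote universal constants that may change from line to line.

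We use two radial maps $y\mapsto\varrho(\|y\|)y/\|y\|$. In both, $\varrho:[0,\infty)\to[0,2]$ is smooth, $|\varrho'|\le1$, and $\varrho(s)=s$ on $[0,1]$.

- For $\operatorname{sat}$, the profile is nondecreasing and equals $2$ on $[3,\infty)$.
- For $\pi$, the profile vanishes on $[4,\infty)$. We set $\pi_r(y)=r\pi(y/r)$.

Both maps are $1$-Lipschitz, since their symmetric Jacobians have eigenvalues $\varrho'(s)$ and $\varrho(s)/s$. Each is $y$ times a smooth function of $\|y\|^2$, and is homogeneous of degree zero outside a fixed ball. Their derivatives are therefore bounded independently of the dimension. In particular, $\|D^k\pi_r\|\le C_kr^{1-k}$.

### A.2 Scaling

Take a primed problem with $\ell'=M'=L_h'=1$, $\theta'=\theta L_hM^2$ and $\sigma'=\sigma\ell/M$. Set $\hat x_0=M\hat x_0'$ and
$$
\phi_t(x,v)=M\phi_t'(x/M,\ell v/M),\qquad h(x)=L_hM^2h'(x/M),\qquad g(u)=L_hM^2g'(\ell u/M).
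$$
The new problem has constants $\ell$, $M$, $L_h$, $L=L'\ell^2/M$ and $L_g=L_g'L_h\ell^2$. It has the same $\kappa$, and $F,\nabla\hat f,\delta,\delta_\star$ are all multiplied by $L_h\ell M$. It thus suffices to prove the lower bounds for $\ell=M=L_h=1$, where $\theta\sigma^2=\kappa$.

### A.3 From maps to dynamics

**Lemma A.1.** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be smooth and bounded, with bounded derivatives. Suppose that, on the set where $\|u_t\|\ge1$ for some $t<\tau-1$, the value $\Psi(u)$ is a function of $u_{\tau-1}$ alone. For every $\varepsilon\in(0,1]$, there are smooth bounded dynamics with bounded derivatives and $d=n$ such that*
$$
\tilde x_\tau=\Psi,\qquad\|D\tilde x\|\le\|D\Psi\|+\varepsilon,\qquad\|D^k\tilde x\|\le\|D^k\Psi\|+C_k\varepsilon.
$$
*Each query to the dynamics can be answered with one query to $\Psi$.*

*Proof.* Let $\iota_t$ embed $\mathbb R^p$ as block $t$ of $\mathbb R^n$, and let $\lambda=\varepsilon/(2\tau)$. Take $\hat x_0=0$ and
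$$
\phi_t(x,v)=\operatorname{sat}(x)+\lambda\iota_t\operatorname{sat}(v)\quad(t<\tau-1),\qquad\phi_{\tau-1}(x,v)=\Psi(x/\lambda+\iota_{\tau-1}v).
$$
By induction, $\tilde x_t=\lambda\sum_{i<t}\iota_i\operatorname{sat}(u_i)$ for $t<\tau$, and this state has norm at most $1$. Hence
$$
\tilde x_\tau=\Psi(\operatorname{sat}(u_0);\dots;\operatorname{sat}(u_{\tau-2});u_{\tau-1}).
$$
This equals $\Psi(u)$, because $\operatorname{sat}$ fixes the unit ball and maps other points to points of norm at least $1$. Each earlier state is $\lambda$-Lipschitz with $k$th derivative at most $\lambda C_k$. Summing over $t$ gives the bounds. ∎

Our hard problems all use $h=\frac12\|x_\tau\|^2$. Then $\operatorname{dist}(\tilde x,\arg\min h)=\|\Psi\|$, $\varphi=\frac12\|\Psi\|^2$ and $N=D\Psi^\top D\Psi$.

## B Convergence proofs

### B.1 Derivatives

Gaussian integration gives
$$
\hat f=g+\varphi+\frac{\theta\sigma^2}2\nabla\varphi^\top P\nabla\varphi-\frac1{2\theta}\log\det(I-\theta\sigma^2N).\tag{3}
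$$
Fix a unit vector $v$, and put $S=D^2\tilde x(u)[v,\cdot]$ and $w_*=\theta\sigma^2P\nabla\varphi$. The derivatives in direction $v$ are
$$
\partial_v\nabla\varphi=Nv+S^\top\nabla h,\qquad\partial_vN=XHS+(XHS)^\top,\qquad\partial_vP=\theta\sigma^2P(\partial_vN)P .
$$
Differentiating (3) and using $\nabla\varphi+Nw_*=P\nabla\varphi$, we obtain
$$
v^\top E=(Sw_*)^\top\nabla h(\tilde x+X^\top w_*)+\sigma^2\operatorname{Tr}(PXHS).\tag{4}
$$
We have $I\preceq P\preceq q^2I$ and $\|\nabla\varphi\|\le L_h\ell M$. Hence $\|w_*\|\le(q^2-1)M/\ell$ and $\|\nabla h(\tilde x+X^\top w_*)\|\le q^2L_hM$, which proves (2). The same formulas give $\|G+NP\|\le B$ and
$$
\|DF\|\le L_g+q^2L_h(\ell^2+LM)+2\kappa q^4L_hLM\le B.\tag{5}
$$

### B.2 Proof of Proposition 2.1

Let $\psi(z)=z/(1-\kappa z^2)-\alpha z$. Expanding both sides with $\kappa=1-q^{-2}$ shows that
$$
(1-\kappa z^2)\big(\psi(z)+\beta\big)=\alpha\kappa(1+z)\Big(z-\frac q{q+1}\Big)^2 .
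$$
Thus $\psi\ge-\beta$ on $[-1,1]$. Since $\psi$ is odd, $|\psi|\le\beta$ there.

Let $Y=XH^{1/2}/(\ell\sqrt{L_h})$, so that $\|Y\|\le1$ and $P=(I-\kappa YY^\top)^{-1}$. A singular value decomposition of $Y$ gives $\|(P-\alpha I)Y\|\le\beta$. If $x^*$ is the minimizer of $h$ nearest to $\tilde x(u)$, then
$$
F-\nabla f_\star=\ell\sqrt{L_h}\,(P-\alpha I)Y\,H^{1/2}(\tilde x-x^*).
$$
This has norm at most $\beta L_h\ell M$. ∎

### B.3 Proof of Theorem 2.2

Let $v_k=(u^{(k)}-u^{(k+1)})/\gamma$. By (1), $\|v_k-F(u^{(k)})\|\le\gamma B\|v_k\|$. For $z$ on the $k$th segment, (5) then gives $\|v_k-F(z)\|\le2\gamma B\|v_k\|$. Since $2\gamma B\le1/4$, the triangle inequality yields
$$
\|v_k-F(z)\|\le\rho\|F(z)\|,\qquad\rho=\tfrac83\gamma B\le\tfrac13 .
$$
Let $(f,\delta_f)$ be $(f_\star,\delta_\star)$ or $(\hat f,\delta)$, so that $\|\nabla f-F\|\le\delta_f$. At $z$,
$$
\begin{aligned}
2\nabla f^\top v_k&\ge\|F\|^2+\|\nabla f\|^2-\delta_f^2-2\rho\|F\|\|\nabla f\|\\
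&\ge(1-\rho^2)\max\{\|F\|^2,\|\nabla f\|^2\}-\delta_f^2 .
\end{aligned}
$$
The function $f$ is differentiable and locally Lipschitz. Integrating along the segments gives
$$
f(u^{(0)})-f(u^{(K)})=\gamma K\,\mathbb E[\nabla f(\hat u)^\top v_k].
$$
Both claims follow, because $(1-\rho^2)^{-1}\le1+\frac98\rho^2=1+8B^2\gamma^2$. ∎

## C Proofs for the residual lower bound

### C.1 Proof of Lemma 3.1

The identity $J_w^\top e=ae$ is immediate. Let $\|w\|=1$. In the orthonormal pair $(w;0),e$, the matrix $J_w^\top J_w$ acts as
$$
\begin{pmatrix}a^2&ab\\ab&a^2+b^2\end{pmatrix},
$$
and it acts as $a^2I$ on the orthogonal complement. The displayed matrix has trace $1+a^4$ and determinant $a^4$, so its eigenvalues are $1$ and $a^4$. Thus $\|J_w\|=1$. The bound for $\|w\|\le1$ follows by convexity.

We have $\kappa a^2=1-1/q$, $b\alpha=q/2$ and $\kappa b=(q-1)/q^2$. In the same pair, the coordinates of $(I-\kappa J_w^\top J_w)(\beta w;\alpha a)$ are therefore
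$$
\frac\beta q-\kappa a^2b\alpha=0,\qquad a\Big(\frac\alpha q-\kappa b(\beta+b\alpha)\Big)=a\Big(\frac{q+1}2-\frac{q-1}2\Big)=a .\qquad∎
$$

### C.2 Proof of Lemma 3.2

The class contains $y\mapsto\frac12\operatorname{sat}(60y)$, so we may assume that the claimed bound is less than one. Let $T=5K+5$. Call a sequence $z_1,\dots,z_T\in\{\pm m^{-1/2}\}^m$ *admissible* if $|z_i^\top z_j|\le1/10$ for all $i\ne j$. We first build a field from an admissible sequence.

**The path.** Fix a smooth $\omega\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Put
$$
c(s)=\sum_{i=1}^T\omega(s-i)z_i,\qquad\Gamma=c([0,T]).
$$
Only the at most two indices with $|s-i|<1$ contribute. Hence $\|c\|\le1$, $c(s)=0$ for $s\le0$, and all derivatives of $c$ have universal bounds.

For $s\in[1,T]$, the point $c(s)$ is a convex combination of these vectors, so $\|c(s)\|^2\ge9/20$. If $|s-s'|\ge2$, then $c(s)$ and $c(s')$ share no index, so $|c(s)^\top c(s')|\le1/10$. Consequently,
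$$
\|c(s)-\lambda c(s')\|\ge\tfrac12\qquad\text{for }s\in[1,T],\ |s-s'|\ge2,\ \lambda\in[0,1].\tag{6}
$$

**The field.** Let $\mathcal I(y)=\{s\in[0,T]:\|y-c(s)\|\le1/5\}$. By (6), this set has diameter at most $2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/100]$ and to $0$ on $[1/25,\infty)$. Define
$$
Z(y)=\int_0^T\chi(\|y-c(s)\|^2)\,ds,\qquad\bar s(y)=\frac1{Z(y)}\int_0^Ts\,\chi(\|y-c(s)\|^2)\,ds .
$$
When $Z(y)>0$, the mean $\bar s(y)$ lies in the convex hull of $\mathcal I(y)$. Since $c$ is Lipschitz, there is a universal $Z_0>0$ such that $\operatorname{dist}(y,\Gamma)\le1/20$ implies $Z(y)\ge Z_0$.

Choose smooth functions $\lambda:\mathbb R\to[0,1]$ and $\mu:\mathbb R\to[-4,4]$ such that

- $\lambda(Z)=0$ for $Z\le Z_0/4$, and $\lambda(Z)=1$ for $Z\ge Z_0/2$;
- $\mu(Z)=-4$ for $Z\le Z_0/2$, and $\mu(Z)=4$ for $Z\ge Z_0$.

With the convention $\Phi=0$ where $Z=0$, set
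$$
\Phi(y)=\lambda(Z(y))\,c\big(\bar s(y)+\mu(Z(y))\big),\qquad W(y)=\tfrac12\operatorname{sat}\big(60(y-\Phi(y))\big).
$$

All $y$-derivatives of the integrands vanish for $s\notin\mathcal I(y)$, so the derivatives of $Z$ have universal bounds. To differentiate $\bar s$ at $y$, first subtract a fixed $s_0\in\mathcal I(y)$ from $s$. Then $|s-s_0|\le2$ on $\mathcal I(y)$, so the derivatives of $\bar s$ have universal bounds wherever $Z\ge Z_0/4$. Hence $\|D^kW\|\le C_k$. Also $\Phi(y)=0$ for $\|y\|>6/5$. Therefore $W\in\mathcal W_m$.

**Unit norm away from the end.** We claim that
$$
\mathcal I(y)\subset[0,T-4]\quad\Longrightarrow\quad\|y-\Phi(y)\|\ge\tfrac1{20}\quad\Longrightarrow\quad\|W(y)\|=1.\tag{7}
$$
The second implication follows from the definition of $\operatorname{sat}$. For the first, there are three cases.

1. Suppose $Z\ge Z_0$. Then $\Phi=c(\bar s+4)$ with $\bar s+4\in[4,T]$. Any $s\in\mathcal I(y)$ satisfies $\bar s+4-s\ge2$. By (6), $\|y-\Phi\|\ge\frac12-\frac15$.
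2. Suppose $Z<Z_0$, and either $Z\ge Z_0/2$ or $\Phi=0$. Then $\Phi\in\Gamma$, because $\bar s+\mu\le T$ in the first situation and $c(0)=0$ in the second. But $\operatorname{dist}(y,\Gamma)>1/20$.
3. Otherwise $\Phi=\lambda(Z)c(\bar s-4)\ne0$, so $\bar s>4$. Any $s\in\mathcal I(y)$ satisfies $s\ge2$ and $s-(\bar s-4)\ge2$. Again (6) gives $\|y-\Phi\|\ge\frac12-\frac15$.

**Locality.** For $0\le j\le5K$, define $W^{[j]}$ by the same formulas with both integrals restricted to $[0,j+1]$. This field is smooth for any sequence, admissible or not, and depends only on $z_1,\dots,z_{j+5}$.

Say that $y$ is *ahead of $j$* if $\|y\|\le6/5$ and $z_i^\top y\ge1/4$ for some $i>j$. Suppose that the sequence is admissible and that $\mathcal I(y)$ contains some $s\ge j+1$. Then $\|y\|\le6/5$ and $y^\top c(s)\ge\frac9{20}-\frac15=\frac14$, so $y$ is ahead of $j$. Being ahead of $j$ is a closed condition. Hence, if $y$ is not ahead of $j$, then $\mathcal I(y)\subset[0,j+1]$ and $W=W^{[j]}$ in a neighborhood of $y$.

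**Counting queries.** Fix the seed of the algorithm and draw the $z_i$ independently and uniformly. Run a simulation in which query $y_k$, for $k=0,\dots,K-1$, is answered using $W^{[5k]}$. The algorithm is extended arbitrarily to inconsistent answers. Let $y_K$ be its output.

Each $y_k$ depends only on $z_1,\dots,z_{5k}$. By Hoeffding's inequality, it is ahead of $5k$ with probability at most $Te^{-m/50}$. The same inequality shows that the sequence is inadmissible with probability at most $T^2e^{-m/200}$.

Outside these events, the simulation agrees with the true run, and $\mathcal I(y_K)\subset[0,5K+1]=[0,T-4]$. By (7), $\|W(y_K)\|=1$. Let $\mathcal G$ be the event of admissibility and $\mathcal S$ the event $\|W(\hat y)\|<1$. Then
$$
\mathbb P(\mathcal S\mid\mathcal G)\le\mathbb P(\mathcal S\cap\mathcal G)+\mathbb P(\mathcal G^c)\le(K+1)Te^{-m/50}+T^2e^{-m/200}\le2T^2e^{-m/200}.
$$
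Averaging over the seed shows that one of the finitely many admissible sequences satisfies the bound. ∎

### C.3 Proof of Theorem 2.3

Normalize $\ell=M=L_h=1$. Let $\varepsilon=c_0\eta/q^2$ for a small universal $c_0>0$. In this proof, $O(\cdot)$ hides universal constants. Write $u=(y;\zeta)\in\mathbb R^{n-1}\times\mathbb R$ and fix $W\in\mathcal W_{n-1}$.

**Construction.** On the box $\mathcal Q=\{\|y\|\le2\varepsilon,\ |\zeta|\le2\varepsilon^4\}$, define
$$
A(y,\zeta)=ay+b\zeta\,W(y/\varepsilon^3),\qquad\Psi_0=\Big(A;\ \sqrt{1+2a\zeta-\|A\|^2}\Big).
$$
On $\mathcal Q$ we have $\|A\|\le4\varepsilon$, $D_yA=aI+O(\varepsilon)$ and $\partial_\zeta A=bW(y/\varepsilon^3)$. The last component of $\Psi_0$ has gradient $ae+O(\varepsilon)$. Thus
$$
D\Psi_0=J_{W(y/\varepsilon^3)}+O(\varepsilon),\qquad\|\Psi_0\|^2=1+2a\zeta.\tag{8}
$$
Let $\nu=1-C_0\varepsilon$, and set on all of $\mathbb R^n$
$$
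\Psi(y,\zeta)=\nu\,\Psi_0\big(\pi_\varepsilon(y),\pi_{\varepsilon^4}(\zeta)\big),\qquad g(y,\zeta)=\frac\beta{2\varepsilon^2}\|y\|^2+\frac1{2\varepsilon^5}\zeta^2 .
$$
The inner map is $1$-Lipschitz with values in $\mathcal Q$. By (8) and Lemma 3.1, a large enough universal $C_0$ gives $\|\Psi\|\le1$ and $\|D\Psi\|\le1-\varepsilon$. The chain rule gives $\|D^k\Psi\|\le C_k\varepsilon^{-4(k-1)}$ for $k\ge1$.

For $\|y\|\ge4\varepsilon$, the map $\Psi$ depends only on $\zeta$, so Lemma A.1 applies. It yields a problem satisfying Assumption 1.1 with $\ell=M=L_h=1$, $L=C\varepsilon^{-4}$ and $L_g=\varepsilon^{-5}$. The costs do not depend on $W$. By (8),
$$
\nabla\varphi=\nu^2a\,\pi'_{\varepsilon^4}(\zeta)\,e .
$$

**The residual outside the inner box.** Let $F_y$ denote the first $n-1$ coordinates of $F$. We use $\kappa q^2=q^2-1\le4\beta$ and $\beta\le q^2$.

If $|\zeta|\ge\varepsilon^4$, then $\|F\|\ge1/\varepsilon-q^2\ge\beta$.

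If $\|y\|\ge\varepsilon$, then, since $\nabla\varphi$ has no $y$-component,
$$
\|F_y\|\ge\beta/\varepsilon-\|P-I\|\ge\beta(1/\varepsilon-4)\ge\beta.
$$

**The residual inside.** Let $\|y\|<\varepsilon$ and $|\zeta|<\varepsilon^4$, and suppose that $w=W(y/\varepsilon^3)$ has unit norm. Here $\nabla\varphi=\nu^2ae$ and $D\Psi=J_w+O(\varepsilon)$. With $P_w=(I-\kappa J_w^\top J_w)^{-1}$, the resolvent identity gives
$$
\|P-P_w\|\le\kappa q^4\|N-J_w^\top J_w\|=O(q^2\beta\varepsilon).
$$
By Lemma 3.1,
$$
F_y=\beta\,(y/\varepsilon^2+w)+O(q^2\beta\varepsilon).
$$
If $\|y\|\le2\varepsilon^3$, then $\|y/\varepsilon^2+w\|\ge1-2\varepsilon$. Otherwise $w=y/\|y\|$, and this norm is at least $1$. In both cases, for $c_0$ small enough,
$$
\|F\|\ge(1-Cq^2\varepsilon)\beta\ge(1-\eta)\delta_\star .
$$

**Reduction.** Any output $(y;\zeta)$ with residual below $(1-\eta)\delta_\star$ thus gives a point $y/\varepsilon^3$ at which $\|W\|<1$. Each query to the dynamics can be answered with one query to $W$. Lemma 3.2 with $m=n-1$ finishes the proof. ∎

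**The surrogate on these problems.** Fix all parameters except $n$. The first three derivatives of $\tilde x$ are bounded independently of $n$. In (3), the log-determinant and its first two derivatives in unit directions are traces of $n\times n$ matrices of bounded norm. The other terms of $\hat f-g$, and their first two derivatives, are bounded. Hence $\nabla\hat f$ is $O(n)$-Lipschitz and $\hat f(0)-\inf\hat f=O(n)$. The descent lemma gives the $O(n^2/\epsilon^2)$ bound stated in Section 2.2.

## D Proof of the surrogate lower bound

We prove Theorem 2.4 with $\ell=M=L_h=1$, so that
$$
L\ge C/\eta,\qquad\delta=Lq^2(q^2-1+n\sigma^2).
$$
Here $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$ with the data of the theorem fixed. They are uniform in $K$. At the end, $\varepsilon$ is fixed at a small value that does not depend on $K$.

### D.1 A common construction

Let $m_0=1-\eta/4$ and $r=\eta/16$. For $C$ large enough, $\|D^2\pi_r\|\le L$. Let $\xi:\mathbb R^n\to\mathbb R^n$ be smooth, supported in the ball of radius $\varepsilon$, with $\|D^2\xi\|\le1+O(\varepsilon)$. Then $\xi$ and $D\xi$ are $O(\varepsilon)$. Define
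$$
\Psi=m_0e+(1-\sqrt\varepsilon)(\pi_r+L\xi).
$$
For small $\varepsilon$, the supports of $D^2\pi_r$ and $\xi$ are disjoint. Hence
$$
\|\Psi\|\le1-\tfrac\eta8+o(1),\qquad\|D\Psi\|\le1-\sqrt\varepsilon+O(\varepsilon),\qquad\|D^2\Psi\|\le L\big(1-\sqrt\varepsilon+O(\varepsilon)\big).
$$
The map $\Psi$ is constant outside the ball of radius $4r<1$. By Lemma A.1, it comes from dynamics with the required constants.

For $\|u\|\le\varepsilon$, we have $\Psi=m_0e+o(1)$, $D\Psi=I+o(1)$ and $P\nabla\varphi=q^2m_0e+o(1)$. For a unit vector $v$ and $S_\xi=D^2\xi(u)[v,\cdot]$, formula (4) becomes
$$
v^\top E(u)=Lq^2\big[(q^2-1)m_0^2\,e^\top S_\xi e+\sigma^2\operatorname{Tr}S_\xi\big]+o(1).
$$
Let $\lambda_0\in\{1/2,1\}$. Since $m_0^2\ge1-\eta/2$, whenever $S_\xi$ is within $O(\varepsilon)$ of a symmetric matrix $\succeq\lambda_0I$,
$$
v^\top E(u)\ge(1-\eta/2)\lambda_0\delta-o(1).\tag{9}
$$

We localize homogeneous maps with a slowly varying cut-off. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\vartheta_\rho(u)=\vartheta(\varepsilon\log(\|u\|/\rho))$. This equals $1$ for $\|u\|\le\rho$ and $0$ for $\|u\|\ge\rho e^{1/\varepsilon}$, and $\|D^j\vartheta_\rho(u)\|=O(\varepsilon)\|u\|^{-j}$ for $j=1,2$.

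Let $\xi_0$ be positively homogeneous of degree two, with $\|D^2\xi_0\|\le1$ away from the origin. By the product rule, both $\vartheta_\rho\xi_0$ and $(1-\vartheta_\rho)\xi_0$ have second derivative at most $1+O(\varepsilon)$ there. We set $r_0=\varepsilon e^{-1/\varepsilon}$.

### D.2 Proof of (i)

Take $\xi_0(u)=(e^\top u)u-\frac12\|u\|^2e$ and $\xi=\vartheta_{r_0}\xi_0$. The vector $D^2\xi_0[v,v]=2(e^\top v)v-\|v\|^2e$ has norm $\|v\|^2$, and $D^2\xi_0[e,\cdot]=I$. Let
$$
g(u)=\tfrac\mu2\|u\|^2-u^\top(P\nabla\varphi)(0),\qquad\mu=1+3q^4(1+L).
$$
The computation in (5) shows that $P\nabla\varphi$ is $(\mu-1)$-Lipschitz. So $F$ is strongly monotone, and its unique zero is the origin. There $\nabla\hat f=E$. Inequality (9), with $v=e$ and $\lambda_0=1$, gives the claim. ∎

### D.3 Proof of (ii)

Take $\xi_0(u)=\frac12\|u\|u$. For $u\ne0$, $v=u/\|u\|$, $s\in\mathbb R$ and $y\perp v$,
$$
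D^2\xi_0(u)[sv+y,sv+y]=\big(s^2+\tfrac12\|y\|^2\big)v+sy.
$$
This vector has norm at most $s^2+\|y\|^2$, so $\|D^2\xi_0\|\le1$. Moreover,
$$
D^2\xi_0(u)[v,\cdot]=\tfrac12(I+vv^\top),\tag{10}
$$
which is $\succeq I/2$, and equals $1$ when $n=1$.

**Hiding the apex.** Let $R=\lceil(K+1)/\eta\rceil$, and draw $j_1,\dots,j_{K+1}$ independently and uniformly from $\{1,\dots,R\}$. Define
$$
r_1=\varepsilon r_0,\qquad r_{k+1}=\frac{\varepsilon r_k}{3R},\qquad c_0=0,\qquad c_k=c_{k-1}+\varepsilon r_k\frac{j_k}R\,e .
$$
Let $\mathcal B_k$ be the closed ball with center $c_k$ and radius $r_{k+1}$. For $\varepsilon\le1/4$, it lies in the open ball with center $c_{k-1}$ and radius $r_k/2$. Given $c_{k-1}$, the $R$ possible positions of $\mathcal B_k$ are disjoint.

Fix a smooth function $\chi$ equal to $1$ on the ball of radius $1/2$ and supported in the unit ball. For $k=1,\dots,K+1$, set
$$
\xi_k(u)=\xi_{k-1}(u)+\chi\Big(\frac{u-c_{k-1}}{r_k}\Big)\big[\xi_0(u-c_k)-\xi_0(u-c_{k-1})\big].
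$$
By induction, $\xi_k=\xi_{k-1}$ outside $\mathcal B_{k-1}$, and $\xi_k(u)=\xi_0(u-c_k)$ for $\|u-c_{k-1}\|\le r_k/2$. In particular, $\xi_k$ is smooth away from $c_k$.

On the annulus $r_k/2\le\|u-c_{k-1}\|\le r_k$, homogeneity and the mean value theorem bound the $j$th derivative of the bracket by $O(\varepsilon)r_k^{2-j}$, for $j=0,1,2$. These annuli are disjoint. Hence, for every $u\ne c_{K+1}$, some center $c\in\{c_0,\dots,c_{K+1}\}$ different from $u$ satisfies
$$
D^2\xi_{K+1}(u)=D^2\xi_0(u-c)+O(\varepsilon),\qquad\|c\|\le\varepsilon r_0.\tag{11}
$$
Finally, with $\rho=r_{K+2}e^{-1/\varepsilon}$, let
$$
\xi(u)=\vartheta_{r_0}(u)\big(1-\vartheta_\rho(u-c_{K+1})\big)\xi_{K+1}(u).
$$
Each cut-off varies only where $\xi_{K+1}$ is a translate of $\xi_0$, and the second removes the singularity. So $\xi$ meets the requirements of D.1. Choose
$$
g(u)=\tfrac\mu2\|u\|^2-q^2m_0\,e^\top u,\qquad\mu=2(\delta+q^2)/r_0 .
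$$
This cost depends neither on $K$ nor on the $j_k$.

**The gradient outside $\mathcal B_{K+1}$.** If $\|u\|\ge r_0$, then (2) gives
$$
\|\nabla\hat f(u)\|\ge\mu r_0-2q^2-\delta=\delta.
$$
If $\|u\|<r_0$ and $u\notin\mathcal B_{K+1}$, take $c$ from (11) and $v=(u-c)/\|u-c\|$. Then
$$
v^\top F(u)=\mu v^\top u+o(1)\ge-\mu\|c\|+o(1)=o(1).
$$
By (9), (10) and (11), $\|\nabla\hat f(u)\|\ge(1-\eta)\lambda_0\delta$ for small $\varepsilon$. Here $\lambda_0=1/2$ in general, and $\lambda_0=1$ if $n=1$.

**Counting queries.** Fix the seed. By Lemma A.1, we may regard the algorithm as querying $\Psi$, and we count its output as query $K+1$. Outside $\mathcal B_k$, the map $\Psi$ depends only on $j_1,\dots,j_k$.

Consider the event that query $i$ misses $\mathcal B_i$ for all $i<k$. This event, and query $k$ on it, are determined by $j_1,\dots,j_{k-1}$. Query $k$ then lies in $\mathcal B_k$ for at most one value of $j_k$. By a union bound, the output lies in $\mathcal B_{K+1}$ with probability at most $(K+1)/R\le\eta$. Averaging over the seed gives one sequence $(j_k)$ for which the same bound holds.

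Taking $L_g$ to be the larger of the two values of $\mu$ in D.2 and D.3 completes the proof of Theorem 2.4. ∎
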